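\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{mathtools}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{enumitem}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eqd}{\stackrel{\mathrm{d}}{=}}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\dist}{dist}

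\title{Identifiability of Local Noise in Unpaired Data Learning\\ for Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unpaired learning seeks the joint distribution of clean and degraded images from its two marginals. For signal-dependent, spatially correlated noise, current methods impose a coupling, and it has been unclear whether the data determine one. We prove that they do for every stationary, conditionally centered noise of finite range. The prior may be any measurable generator with a finite receptive field, applied to planar Gaussian fields with Mat\'ern, power-law or similar covariances. These priors are dense among all stationary image laws, and within this class the noisy marginal alone determines both the prior and the noise. The proof rests on a unique continuation principle for correlations. For quantized images, we construct a signed proxy posterior that reproduces every local paired loss exactly, including the conditional diffusion loss. We also give a necessary and sufficient condition for identifiability under an arbitrary bounded prior, and show that a Gaussian prior identifies local noise exactly when its spectral density is not rational. In blind super-resolution, we identify the blur and the noise together, up to a translation.
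\end{abstract}

\section{Introduction}\label{sec:intro}

An imaging system is commonly described by
\[
Y=\mathcal{A}(X)+\Xi,
\]
with $X$ the clean image, $\mathcal{A}$ the forward operator and $\Xi$ the noise. For a real camera the law of $\Xi$ is unknown. It changes with the content of the scene, and in-camera processing correlates it between nearby pixels. A restoration network can learn these effects from pairs $(X,Y)$. Often, however, one has only a set of clean images and an unrelated set of degraded ones.

Unpaired methods fit a conditional generator to the two marginals and use it to synthesize the missing pairs. Adversarial~\cite{jang}, flow-based~\cite{wolf} and variational~\cite{zheng} generators have all been used. The LUD-DIF method of Bao, Dang, Duan, Jiao and Sun~\cite{bao} trains a conditional diffusion model on proxy pairs obtained from a weak-coupling assumption. Its bias is bounded by terms that vanish together only for white Gaussian noise. Bao et al.\ leave open how to reduce this bias, and note that their method needs a known or approximate forward operator. Both limitations lead to a more basic question. Two marginals admit many couplings. Is there a class of degradations, broad enough to contain signal-dependent and correlated noise of unknown form, in which the marginals single out the true one?

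Earlier work restricts either the noise or the quantity recovered. Distribution matching has been used to estimate forward operators under additive Gaussian noise~\cite{meanti,ryckeboer}. Blind-spot methods~\cite{batson} allow signal-dependent noise, but they learn the best denoiser within a constrained class, and not the joint distribution; see the survey~\cite{tachella}. Gassiat, Le Corff and Leh\'ericy~\cite{gassiat} identify noise of unknown law when it is additive and independent of the signal, and the same restriction appears in spatial nonlinear ICA~\cite{halva}. Hu and Schennach~\cite{hu} allow signal-dependent errors, given conditionally independent measurements of one latent variable and injective measurement operators; a spatial version is developed in~\cite{starck}. The work closest to ours is that of Descary and Panaretos~\cite{descary}, who separate an analytic covariance from a banded one by analytic continuation. Their result concerns the second moments of an additive model.

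This paper answers the question for all noise that is \emph{local}, meaning that it has a finite receptive field and a finite correlation range. We require no additivity, invertibility or parametric form. Such noise alters the correlation of two image statistics at only finitely many lags. For a large class of priors, we show that the remaining lags determine the missing ones, however nonlinear the statistics are. An induction then turns this two-point fact into a statement about the whole distribution. To our knowledge, this is the first identifiability theorem for unpaired learning with general signal-dependent, spatially correlated noise. We establish the following results.

\begin{itemize}
\item The marginals determine the joint distribution under every prior with a unique continuation property (Theorem~\ref{thm:main}). We prove this property for a dense class of non-Gaussian image priors (Theorem~\ref{thm:scene}). In that class the noisy marginal alone suffices (Corollary~\ref{cor:alone}).
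\item For quantized images, the paired conditional loss equals an unpaired loss with signed weights that do not depend on the noise. This removes the weak-coupling bias, and the loss can be estimated at the usual rate (Theorem~\ref{thm:loss}).
\item We characterize the bounded priors, and the Gaussian priors, under which local noise is identifiable (Theorems~\ref{thm:criterion} and~\ref{thm:gauss}). Nondegenerate Markov random fields are not among them.
\item In blind super-resolution, an unknown blur and unknown local noise are jointly identified up to a translation (Theorem~\ref{thm:blind}).
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\paragraph{Random fields}
An image is a random field $X=(X_j)_{j\in\Z^D}$ with pixel values in a Polish space, and $X_A$ is its restriction to $A\subset\Z^D$. Distances between sites are taken in the maximum norm, while $|x|$ denotes the Euclidean norm. We write $A^r$ for the set of sites within distance $r$ of $A$. A \emph{local observable} is a bounded measurable function of finitely many pixels. Its translate by $j$ is $(\tau_jF)(X)=F(X_{j+\cdot})$.

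For a real-valued field and a finite set $S$, put $X^S=\prod_{j\in S}X_j$, with $X^\emptyset=1$. Let $\cS_r(A)$ be the family of finite sets, including the empty set, whose sites are at distance greater than $r$ from one another and from $A$. A real-valued field with finite moments of all orders is \emph{complete} if, for every finite $W$, every $r$ and every bounded measurable $f$,
\begin{equation}\label{eq:complete}
\E[f(X_W)X^S]=0\ \text{ for all }S\in\cS_r(W)\quad\Longrightarrow\quad f(X_W)=0\ \text{ a.s.}
\end{equation}
The name comes from instrumental variable regression~\cite{newey}. Here the instruments are products of distant pixels.

\paragraph{Conditional diffusion loss}
Let $X(t)$ and $Y(t)$ be the forward diffusions of $X$ and $Y$. The conditional part of the negative ELBO in~\cite{bao} is
\begin{equation}\label{eq:cond}
L_{\mathrm{cond}}(\theta)=\E\sum_{t}\frac{1}{2\sigma_t^2}\bigl\|\mu_t^\theta\bigl(Y(t),X(t-1)\bigr)-\tilde\mu_t\bigl(Y(t),Y\bigr)\bigr\|_2^2,
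\end{equation}
where $\mu_t^\theta$ is a network and $\tilde\mu_t$ is a fixed pixelwise linear map. Suppose that one output pixel of the network has the finite receptive field $A$. After averaging over the diffusion noise, its contribution to~\eqref{eq:cond} has the form $\E[\ell_\theta(X_A,Y_A)]$ for a known function $\ell_\theta$.

\paragraph{Definable functions}
We call a set or function \emph{definable} if it is definable in the Pfaffian closure of $\R_{\mathrm{an},\exp}$. This structure is o-minimal~\cite{vdd,speissegger}, and we use only the following facts.
\begin{enumerate}[label=(D\arabic*)]
\item Semialgebraic functions, $\exp$, $\log$, and restrictions of real analytic functions to compact boxes are definable. Definability is preserved by arithmetic operations and composition.
\item The zero set of a definable function of one variable is a finite union of points and intervals.
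\item If $I$ is an open interval and $P:I\times\R\to\R$ is definable and $C^1$, then every solution on $I$ of $g'(t)=P(t,g(t))$ is definable.
\end{enumerate}

\section{Noise modeling without weak coupling}\label{sec:method}

\subsection{Problem Formulation}

Following~\cite{bao}, we first absorb the forward operator into the signal and consider $Y=X+\Xi$, where the law of $\Xi$ depends on $X$. Unknown operators are treated in Section~\ref{sec:blind}.

\begin{definition}[Local degradation]\label{def:local}
Let $X$ and $Y$ be jointly distributed fields. We call $Y$ a \emph{local degradation} of $X$, of range $r<\infty$, if for all finite $A,B\subset\Z^D$:
\begin{enumerate}[label=(L\arabic*)]
\item the conditional law of $Y_A$ given $X$ depends only on $X_{A^r}$;
\item $Y_A$ and $Y_B$ are conditionally independent given $X$ whenever $\dist(A,B)>r$.
\end{enumerate}
It is \emph{stationary} if the law of $(X,Y)$ is translation invariant. It is \emph{centered} if the fields are real-valued, $\E[Y_j\mid X]=X_j$, and $\E[|Y_j|\mid X]$ has finite moments of all orders for every $j$.
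\end{definition}

A pipeline with finitely many stages is a local degradation if each stage computes a pixel from nearby pixels and fresh independent randomness. Examples of stages are Poisson--Gaussian noise, speckle, impulse noise, clipping, quantization and spatial filtering. Conditional centering is also assumed in the signal-dependent analysis of~\cite[Appendix A.7]{bao}.

For a local observable $\phi$ of $Y$, we write
\[
H_\phi\coloneqq\E[\phi(Y)\mid X],
\]
and we write $H'_\phi$ for the same quantity under a second degradation $Y'$. By (L1), these are local observables of $X$.

\subsection{Identifying the joint distribution via unique continuation}

For a stationary local degradation, (L2) gives
\begin{equation}\label{eq:factor}
H_{\phi\,\tau_j\psi}=H_\phi\,\tau_jH_\psi\qquad\text{for all but finitely many }j.
\end{equation}
The noisy marginal therefore reveals $\E[H_\phi\,\tau_jH_\psi]$ at all large lags. The following property of the prior supplies the small ones.

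\begin{assumption}[Unique continuation]\label{assum:uc}
The field $X$ is stationary. Whenever local observables $H,F,H',F'$ of $X$ satisfy
\[
\E[H\,\tau_jF]=\E[H'\,\tau_jF']
\]
for all but finitely many $j\in\Z^D$, they satisfy it for every $j\in\Z^D$.
\end{assumption}

\begin{theorem}[Identifiability]\label{thm:main}
Suppose that Assumption~\ref{assum:uc} holds. Let $Y$ and $Y'$ be local degradations of $X$, of any finite ranges, with $Y\eqd Y'$.
\begin{enumerate}[label=(\roman*)]
\item If $X$ is bounded and both degradations are centered, then $(X,Y)\eqd(X,Y')$.
\item If both degradations are stationary, then the random probability measures $\Law(Y\mid X)$ and $\Law(Y'\mid X)$ have the same distribution. In particular, if the degraded pixels are integrable random vectors, then
\begin{equation}\label{eq:mean}
\bigl(\E[Y\mid X],\,Y\bigr)\eqd\bigl(\E[Y'\mid X],\,Y'\bigr).
\end{equation}
\end{enumerate}
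\end{theorem}
\begin{proof}
See Appendix~\ref{proof:main}.
\end{proof}

\begin{remark}
Part (i) lets the noise vary across the sensor. Part (ii) assumes nothing about the mean. It says that single exposures of different scenes determine the law of any number of independent exposures of the \emph{same} scene. Since its converse is immediate, it describes the ambiguity exactly. Taking $\mathcal A(X)=\E[Y\mid X]$ in~\eqref{eq:mean} shows that the data determine the law of $\mathcal A(X)$. Hence a local forward operator that is identifiable from noiseless unpaired data remains identifiable under unknown local noise.
\end{remark}

We now verify Assumption~\ref{assum:uc} for images that sample a scene defined in the continuum.

\begin{definition}[Sampled scene]\label{def:scene}
A continuous covariance function $c:\R^D\to\R$ is \emph{admissible} if
\begin{enumerate}[label=(C\arabic*)]
\item it is strictly positive definite, and $c(x)\to0$ as $|x|\to\infty$;
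\item it is real analytic on $\R^D\setminus\{0\}$;
\item its restriction to the complement of some ball is definable.
\end{enumerate}
A \emph{sampled scene} is a field of the form
\[
X_j=\Phi\bigl((G(j+t))_{t\in T}\bigr),\qquad j\in\Z^D.
\]
Here $T\subset\R^D$ is finite, $\Phi$ is an arbitrary measurable map, and $G=(G^1,\dots,G^N)$ consists of independent, centered, stationary Gaussian fields on $\R^D$ with admissible covariances.
\end{definition}

The generator $\Phi$ may be a convolutional network of any depth. It may also be discontinuous, so Gaussian scale mixtures, layered textures with sharp boundaries, and their quantizations are all sampled scenes.

\begin{theorem}[Priors with unique continuation]\label{thm:scene}
Let $D\ge2$.
\begin{enumerate}[label=(\roman*)]
\item Every sampled scene satisfies Assumption~\ref{assum:uc}.
\item For $0<a\le2$ and $b,\nu>0$, the powered exponential, power-law and Mat\'ern covariances
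\[
e^{-|x|^a},\qquad(1+|x|^a)^{-b},\qquad|x|^\nu K_\nu(|x|)
\]
are admissible. Admissibility is preserved by positive linear combinations, products and invertible linear changes of variable.
\item Every stationary field is a limit of sampled scenes, in total variation on each finite window.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{proof:scene}.
\end{proof}

Two independent sampled scenes together form a sampled scene. As a result, the generator, the latent dimension and the latent covariances need not be known.

\begin{corollary}[Identifiability from noisy data alone]\label{cor:alone}
Let $D\ge2$, and let $X$ and $X'$ be any two sampled scenes with values in $\R^p$. Let $Y$ and $Y'$ be stationary local degradations of $X$ and $X'$, respectively, with $\E[Y\mid X]=X$ and $\E[Y'\mid X']=X'$. If $Y\eqd Y'$, then $(X,Y)\eqd(X',Y')$.
\end{corollary}
\begin{proof}
See Appendix~\ref{proof:alone}.
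\end{proof}

In particular, the noisy marginal determines the full posterior and the Bayes denoiser, with no blind spot. Appendix~\ref{app:extension} extends this to noise whose correlations have unbounded range.

\subsection{An exact training objective}

LUD-DIF evaluates~\eqref{eq:cond} by drawing a proxy clean image from an approximate posterior. We show that a proxy can be exact if its weights are allowed to be negative.

Let the clean pixels take values in a finite set $\mathcal X\subset\R$. Fix a finite patch $A$, a range $r$, and a finite crop $Q$ containing $W\coloneqq A^r$. For $S\in\cS_r(W)$ with $S\subset Q$, and for $\xi\in\mathcal X^W$ and $x\in\mathcal X^A$, define
\begin{equation}\label{eq:weights}
B_{S,\xi}=\E\bigl[X^S\one\{X_W=\xi\}\bigr],\qquad
g_x(\xi)=\mathbb P(X_W=\xi)\one\{\xi_A=x\},\qquad
\pi_x(y)=g_x^\top B^{+}(y^S)_S,
\end{equation}
where $B^+$ is the pseudoinverse. The weights $\pi_x$ are computed from clean data only. Algorithm~\ref{alg} gives their empirical version.

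\begin{algorithm}[H]
\caption{Training with a Signed Proxy Posterior}\label{alg}
\begin{algorithmic}[1]
\STATE Take $n$ i.i.d.\ clean crops and $n$ i.i.d.\ noisy crops $Y^{(1)},\dots,Y^{(n)}$ on $Q$.
\STATE Replace the expectations in~\eqref{eq:weights} by averages over the clean crops to obtain $\widehat B$, $\widehat g_x$ and $\widehat\pi_x$.
\STATE For a loss with $|\ell|\le1$, let $\widehat L(\ell)$ be $\frac1n\sum_{i=1}^n\sum_{x}\widehat\pi_x(Y^{(i)})\,\ell(x,Y_A^{(i)})$, clipped to $[-1,1]$.
\STATE Minimize $\widehat L(\ell_\theta)$ over $\theta$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Exact unpaired loss]\label{thm:loss}
Let the pixels of $X$ take finitely many values, and suppose that $X$ is complete, which is the case under Assumption~\ref{assum:uc}. For every $A$ and $r$ there is a finite set $Q_0$ such that the following holds for every finite $Q\supset Q_0$ and every centered local degradation $Y$ of range $r$.
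\begin{enumerate}[label=(\roman*)]
\item If $\ell(x,Y_A)$ is integrable for every $x\in\mathcal X^A$, then
\begin{equation}\label{eq:exact}
L(\ell)\coloneqq\E[\ell(X_A,Y_A)]=\E\Bigl[\sum_{x\in\mathcal X^A}\pi_x(Y)\,\ell(x,Y_A)\Bigr].
\end{equation}
\item If $|Y_j|\le M$ for all $j$ and $\mathcal F$ is a countable class of losses bounded by one, then
\[
\E\sup_{\ell\in\mathcal F}\bigl|\widehat L(\ell)-L(\ell)\bigr|\le C\bigl(n^{-1/2}+\mathfrak R_n\bigr),\qquad
\mathfrak R_n\coloneqq\max_x\E\sup_{\ell\in\mathcal F}\Bigl|\frac1n\sum_{i=1}^n\varepsilon_i\,\ell(x,Y_A^{(i)})\Bigr|.
\]
Here the $\varepsilon_i$ are independent fair signs, and $C$ depends only on the law of $X$ and on $A,r,Q,M$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{proof:loss}.
\end{proof}

Applied to each output pixel in~\eqref{eq:cond}, identity~\eqref{eq:exact} gives an unpaired objective that equals $L_{\mathrm{cond}}(\theta)$ for every $\theta$.

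\begin{remark}
Suppose that $X_j\in\{\pm1\}$ has mean zero, $r=0$ and $A=\{0\}$. Any site $j\neq0$ with $\gamma\coloneqq\E[X_0X_j]\ne0$ gives weights satisfying~\eqref{eq:exact}, namely $\pi_x(Y)=\frac12(1+xY_j/\gamma)$. Signed corrections of this kind are familiar from learning with noisy labels~\cite{natarajan}, where one inverts a known noise matrix. The matrix in~\eqref{eq:weights} belongs to the prior, so the same weights serve for all noise of range $r$.
\end{remark}

\section{The Identifiability Analysis without Assumption~\ref{assum:uc}}\label{sec:analysis}

Assumption~\ref{assum:uc} is a sufficient condition. The next theorem gives the exact one. It also shows that, whenever identification is possible, it is enough to match the noisy marginal with centered generators of bounded range and variance.

\begin{theorem}[Exact criterion]\label{thm:criterion}
Let $D\ge1$, and let $X$ be a bounded real-valued field, not necessarily stationary. The following are equivalent.
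\begin{enumerate}[label=(\roman*)]
\item $X$ is complete.
\item Any two centered local degradations with $Y\eqd Y'$ satisfy $(X,Y)\eqd(X,Y')$.
\item Let $Y,Y^{(1)},Y^{(2)},\dots$ be centered local degradations with a common range and a common bound on the conditional second moments of their pixels. If $Y^{(n)}\to Y$ in distribution, then $(X,Y^{(n)})\to(X,Y)$ in distribution.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{proof:criterion}.
\end{proof}

Completeness fails when some local statistic cannot be predicted at all from distant pixels. The noise can then depend on that statistic without affecting the noisy marginal.

\begin{theorem}[Markov and Gaussian priors]\label{thm:gauss}
Let $X$ be a stationary real-valued field with finite moments of all orders.
\begin{enumerate}[label=(\roman*)]
\item Suppose that a nonzero local observable $f$ satisfies $\E[f\mid X_j:\dist(j,0)>d]=0$ for some $d$. Then there are stationary centered local degradations $Y^+$ and $Y^-$ that have the same law but different joint laws with $X$. Such an $f$ exists for every nonconstant finitely dependent field, and for every Markov random field in which a pixel is not a function of the others.
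\item Suppose that $X$ is Gaussian with a nonzero spectral density. Then statement (ii) of Theorem~\ref{thm:criterion} holds if and only if this density is not a ratio of two trigonometric polynomials.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{proof:gauss}.
\end{proof}

\begin{remark}[Sharpness of Theorem~\ref{thm:scene}]
None of the hypotheses $D\ge2$, (C2) and (C3) can be dropped. The covariances
\[
e^{-|x|}\ \text{ on }\R,\qquad e^{-|x_1|-|x_2|}\ \text{ on }\R^2,\qquad\frac{\sin\pi x_1}{\pi x_1}\cdot\frac{\sin\pi x_2}{\pi x_2}\ \text{ on }\R^2
\]
violate only the first, second and third of them, respectively. In each case the lattice samples have a rational spectral density, so identifiability fails. Thus the Gaussian image model with isotropic exponential covariance identifies all centered local noise, whereas its separable counterpart does not.
\end{remark}

\section{Application to Blind Super-Resolution}\label{sec:blind}

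Fix a downsampling factor $s\ge1$, where $s=1$ corresponds to deblurring. Group the pixels of $X$ into blocks $\bar X_j=(X_{sj+v})_{v\in\{0,\dots,s-1\}^D}$. An \emph{observation with blur $k$} is a stationary local degradation $Y$ of $\bar X$ such that
\[
\E[Y_j\mid X]=(k*X)_{sj},
\]
where $k:\Z^D\to\R$ has finite support and sums to one. The blur, its support and the noise are all unknown. The noise may depend on high-resolution detail that the downsampling removes.

\begin{theorem}[Joint identifiability of blur and noise]\label{thm:blind}
Let $D\ge2$. Let $X$ be a bounded, nonconstant, real-valued sampled scene whose latent covariances decay faster than every power of $|x|$. Let $Y$ and $Y'$ be observations with blurs $k$ and $k'$. If $Y\eqd Y'$, then there is $u\in\Z^D$ such that
\[
k'=k(\cdot+u)\qquad\text{and}\qquad(X,Y)\eqd(X_{\cdot+u},Y').
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{proof:blind}.
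\end{proof}

The translation cannot be removed, because the prior is stationary. The proof uses unique continuation first to remove the noise and then to undo the aliasing. The phase of the blur is then recovered by the classical cumulant argument of Lii and Rosenblatt~\cite{lii}.

\section{Conclusion and Future Work}

For a dense class of image priors, locality and conditional centering are enough to determine the joint distribution from unpaired data. No coupling assumption is needed, and an unknown blur can be recovered together with the noise. For quantized images, the paired diffusion loss has an exact unpaired form.

These results are theoretical, and they have two main limitations. First, identification may rest on weak long-range correlations. The crop size and the constant in Theorem~\ref{thm:loss} depend on the prior and may be very large, and Algorithm~\ref{alg} enumerates patches. Efficient approximations of the weights remain to be found. Second, the theory does not cover noise that is correlated across the whole image, such as row banding. It would also be useful to decide whether occlusion models such as the dead leaves model are complete.

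\appendix
\section{Theoretical details}

\subsection{Proof of Theorem~\ref{thm:main}}\label{proof:main}

We begin with two lemmas on centered noise.

\begin{lemma}[Distant pixels as instruments]\label{lem:iv}
Let $Y$ be a centered local degradation of range $r$. Let $\phi$ be a function of $Y_A$, with $A$ finite, such that $\E[|\phi(Y_A)|\mid X]$ is bounded. Then
\begin{equation}\label{eq:iv}
\E[\phi(Y_A)\,Y^S]=\E[H_\phi\,X^S]\qquad\text{for all }S\in\cS_r(A).
\end{equation}
Consequently, if $X$ is complete, two centered local degradations with the same law have the same joint law with $X$.
\end{lemma}

\begin{proof}
Repeated use of (L2) shows that $Y_A$ and the pixels $Y_j$, $j\in S$, are mutually independent given $X$. The product $\phi(Y_A)Y^S$ is therefore integrable by H\"older's inequality, and its conditional expectation is $H_\phi X^S$. This proves~\eqref{eq:iv}.

Now let $Y\eqd Y'$, let $r$ be a common range, and let $\phi$ be a bounded function of $Y_A$. The difference $f=H_\phi-H'_\phi$ is a bounded function of $X_W$, where $W=A^r$. By~\eqref{eq:iv}, it is orthogonal to $X^S$ for all $S\in\cS_r(W)\subset\cS_r(A)$. Completeness gives $f=0$. Since $A$ and $\phi$ are arbitrary, the conditional laws agree.
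\end{proof}

\begin{lemma}\label{lem:complete}
A bounded real-valued field that satisfies Assumption~\ref{assum:uc} is complete.
\end{lemma}

\begin{proof}
We continue one position at a time, as in the Reeh--Schlieder theorem~\cite{reeh}. Let $f=f(X_W)$ satisfy the hypothesis of~\eqref{eq:complete}. Let $\mathcal M$ be the linear space of polynomials $P$ in the pixels such that
\[
\E[fPX^S]=0\qquad\text{for all }S\in\cS_r(W).
\]
Then $1\in\mathcal M$. Take $P\in\mathcal M$ and $S\in\cS_r(W)$, and put $H=fPX^S$. For all but finitely many $j$ we have $j\notin S$ and $S\cup\{j\}\in\cS_r(W)$, so that $\E[HX_j]=0$. Assumption~\ref{assum:uc}, with $F=X_0$ and $H'=0$, extends this to every $j$. Hence $PX_j\in\mathcal M$ for every $j$.

By induction on the degree, $\mathcal M$ contains all polynomials. Taking $S=\emptyset$, we see that $f$ is orthogonal to all polynomials in $X_W$. These are dense in $L^2(\Law(X_W))$, so $f=0$.
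\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) follows from the two lemmas. For part (ii), we prove by induction on $n$ that
\begin{equation}\label{eq:replica}
\E\prod_{i=1}^nH_{\phi_i}=\E\prod_{i=1}^nH'_{\phi_i}\qquad\text{for all local observables }\phi_1,\dots,\phi_n.
\end{equation}
The case $n=1$ is the hypothesis $Y\eqd Y'$. Assume~\eqref{eq:replica} for $n$, take $\phi_1,\dots,\phi_{n+1}$, and set
\[
H=\prod_{i=1}^nH_{\phi_i},\qquad F=H_{\phi_{n+1}},\qquad H'=\prod_{i=1}^nH'_{\phi_i},\qquad F'=H'_{\phi_{n+1}}.
\]
Apply the induction hypothesis to the $n$ local observables $\phi_1,\dots,\phi_{n-1},\ \phi_n\,\tau_j\phi_{n+1}$. By~\eqref{eq:factor}, it reads
\begin{equation}\label{eq:far}
\E[H\,\tau_jF]=\E[H'\,\tau_jF']
\end{equation}
for all but finitely many $j$. By Assumption~\ref{assum:uc}, \eqref{eq:far} also holds at $j=0$, which is~\eqref{eq:replica} for $n+1$.

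The variables $H_\phi$ are bounded, so their mixed moments determine their joint laws. They are the integrals of the local observables against $K=\Law(Y\mid X)$, and such integrals generate the Borel $\sigma$-field on the space of probability measures. Hence $K\eqd K'\coloneqq\Law(Y'\mid X)$. Finally, $\E[Y\mid X]$ is the mean of $K$, and $Y$ has conditional law $K$ given $K$. The law of $(\E[Y\mid X],Y)$ is thus determined by that of $K$, which gives~\eqref{eq:mean}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:scene}}\label{proof:scene}

For a finite set $T\subset\R^D$, write $G_{x+T}=(G(x+t))_{t\in T}$.

\begin{lemma}[Unique continuation in the continuum]\label{lem:uc}
Let $D\ge2$, let $G$ be as in Definition~\ref{def:scene}, and let $T\subset\R^D$ be finite. For bounded measurable $h,f,h',f'$, define
\[
\Gamma(x)=\E\bigl[h(G_T)f(G_{x+T})-h'(G_T)f'(G_{x+T})\bigr],\qquad x\in\R^D.
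\]
If $\Gamma(j)=0$ for all but finitely many $j\in\Z^D$, then $\Gamma$ vanishes on $\R^D$.
\end{lemma}

\begin{proof}
\textbf{Step 1. Analyticity.}
Put $q(z,z')=h(z)f(z')-h'(z)f'(z')$. For a positive definite matrix $\Lambda$, let $\Psi(\Lambda)$ be the integral of $q$ against $\mathcal N(0,\Lambda)$. Since $q$ is bounded, dominated convergence shows that
\[
\Omega\longmapsto\int q(w)\,e^{-w^\top\Omega w/2}\,\mathrm dw
\]
is holomorphic on the complex symmetric matrices with positive definite real part. Taking $\Omega=\Lambda^{-1}$ and normalizing, we find that $\Psi$ is real analytic on the positive definite cone.

Let $\Lambda(x)$ be the covariance matrix of $(G_T,G_{x+T})$. Its two diagonal blocks are constant. The other entries are zero or of the form $c_a(x+t'-t)$, where $t,t'\in T$ and $c_a$ is the covariance of $G^a$. On the set
\[
O=\R^D\setminus(T-T),
\]
the sets $T$ and $x+T$ are disjoint. There $\Lambda(x)$ is positive definite by (C1) and analytic in $x$ by (C2). Hence $\Gamma=\Psi\circ\Lambda$ is real analytic on $O$.

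\textbf{Step 2. Vanishing near infinity.}
As $|x|\to\infty$, the matrix $\Lambda(x)$ converges to a positive definite, block diagonal matrix. Choose a compact box around this limit inside the positive definite cone. The restriction of $\Psi$ to this box is definable. By (C3) and (D1), there is $R$ such that $\{|x|>R\}\subset O$ and $\Gamma$ is definable on $\{|x|>R\}$.

Fix $u\in\Z^D\setminus\{0\}$. The function $\lambda\mapsto\Gamma(\lambda u)$ on $(R/|u|,\infty)$ is definable and vanishes at all large integers. By (D2), it vanishes on an interval. Being analytic, it vanishes on all of $(R/|u|,\infty)$. These rays are dense in $\{|x|>R\}$, so $\Gamma=0$ on that set.

\textbf{Step 3. Continuation to all lags.}
Since $D\ge2$ and $T-T$ is finite, $O$ is connected. Therefore $\Gamma=0$ on $O$. It remains to show that $\Gamma$ is continuous on $\R^D$.

If $f$ is bounded and continuous, then $x\mapsto f(G_{x+T})$ is continuous in $L^2$, because $G$ is continuous in probability. A bounded measurable $f$ can be approximated by such functions in $L^2(\Law(G_T))$. By stationarity, the approximation of $f(G_{x+T})$ is uniform in $x$. Thus $x\mapsto f(G_{x+T})$ is always continuous in $L^2$. The same holds for $f'$, so $\Gamma$ is continuous.
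\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scene}]
\textbf{Part (i).}
Any four local observables of $X$ are bounded functions of $G_{T+W}$ for one finite $W\subset\Z^D$. Apply Lemma~\ref{lem:uc} with $T+W$ in place of $T$.

\textbf{Part (ii).}
The three kernels are classical scale mixtures of the Gaussian kernels $e^{-\lambda|x|^2}$, $\lambda>0$. This gives (C1), and (C2) is clear. The first two are definable by (D1). For the third, $K_\nu>0$ on $(0,\infty)$, and the Bessel equation shows that $g=K_\nu'/K_\nu$ satisfies
\[
g'=1+\nu^2/t^2-g/t-g^2.
\]
Applying (D3) to this equation, and then to $K_\nu'=gK_\nu$, shows that $K_\nu$ is definable. The stated operations preserve (C2) and (C3). They also preserve (C1), by the Schur product theorem in the case of products.

\textbf{Part (iii).}
Let $\mu$ be a stationary law. Attach to each site $k$ a uniform variable $\omega_k$ and a field $Z^{(k)}\sim\mu$, all independent. Let $k(j)$ be the site within distance $L$ of $j$ at which $\omega$ is largest, with ties broken lexicographically, and put
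\[
X^{(L)}_j=Z^{(k(j))}_{j-k(j)}.
\]
Fix a finite window $A$. With probability tending to one as $L\to\infty$, the maximum of $\omega$ over $A^L$ is attained within distance $L$ of every site of $A$. On this event $k(j)$ is constant on $A$, and the conditional law of $X^{(L)}_A$ given $\omega$ is the marginal $\mu_A$. Hence $\Law(X_A^{(L)})\to\mu_A$ in total variation.

The pair $(\omega_k,Z^{(k)})$ can be realized as a fixed measurable function of one standard Gaussian variable. So $X^{(L)}$ is a translation-equivariant function of Gaussian white noise with a finite receptive field. Replace the white noise by a Gaussian field with covariance $e^{-|x|/\delta}$. The result is a sampled scene. As $\delta\to0$, the law of this Gaussian field on $A^L$ tends to that of white noise in total variation. A diagonal sequence in $A$, $L$ and $\delta$ gives the claim.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:alone}}\label{proof:alone}

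Realize $(X,Y)$ and $(X',Y')$ independently. Then $\widetilde X_j=(X_j,X'_j)$ is a sampled scene, obtained by stacking the latent fields and taking the union of the two sets $T$. Both $Y$ and $Y'$ are stationary local degradations of $\widetilde X$, with $\E[Y\mid\widetilde X]=X$ and $\E[Y'\mid\widetilde X]=X'$. By Theorem~\ref{thm:scene}(i), we may apply~\eqref{eq:mean} to $\widetilde X$, and this is the assertion.\qed

\subsection{Proof of Theorem~\ref{thm:loss}}\label{proof:loss}

Assumption~\ref{assum:uc} implies completeness by Lemma~\ref{lem:complete}. Patterns $\xi$ of probability zero give zero columns of $B$ and $\widehat B$, and zero entries of $g_x$ and $\widehat g_x$, so we discard them.

By completeness, no nonzero vector $(f(\xi))_\xi$ is orthogonal to all the rows $(B_{S,\xi})_\xi$ with $S\in\cS_r(W)$. These rows span a finite-dimensional space, so finitely many of them already have this property. Let $Q_0$ contain $W$ and the corresponding sets $S$. For $Q\supset Q_0$, the matrix $B$ has full column rank, and $B^+B=I$.

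\textbf{Part (i).}
Put $h_x(\xi)=\E[\ell(x,Y_A)\mid X_W=\xi]$ and $b_{x,S}=\E[\ell(x,Y_A)Y^S]$. By (L1), $\E[|\ell(x,Y_A)|\mid X]$ takes finitely many values, so Lemma~\ref{lem:iv} applies and gives $b_x=Bh_x$. Therefore
\[
\E[\pi_x(Y)\ell(x,Y_A)]=g_x^\top B^+b_x=g_x^\top h_x=\E\bigl[\one\{X_A=x\}\,\ell(x,Y_A)\bigr].
\]
Summing over $x$ proves~\eqref{eq:exact}.

\textbf{Part (ii).}
Let $\widehat b_x$ be the empirical version of $b_x$. Before clipping, $\widehat L(\ell)=\sum_x\widehat g_x^\top\widehat B^+\widehat b_x$. The entries of $\widehat B$ and $\widehat g_x$ are averages of bounded i.i.d.\ variables, so their expected errors are at most $Cn^{-1/2}$.

Let $\sigma>0$ be the smallest singular value of $B$, and let $\mathcal E=\{\|\widehat B-B\|_{\mathrm{op}}\le\sigma/2\}$. Markov's inequality gives $\mathbb P(\mathcal E^c)\le Cn^{-1/2}$, and on $\mathcal E^c$ the clipped error is at most $2$. On the ball of radius $\sigma/2$ around $B$, the pseudoinverse $\widetilde B\mapsto(\widetilde B^\top\widetilde B)^{-1}\widetilde B^\top$ is bounded and Lipschitz. Moreover $\|b_x\|\le C$ and $\|\widehat g_x\|\le1$, and clipping does not increase the error. On $\mathcal E$ we thus have, for all $\ell\in\mathcal F$,
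\[
|\widehat L(\ell)-L(\ell)|\le C\sum_x\Bigl(\|\widehat B-B\|_{\mathrm{op}}+\|\widehat g_x-g_x\|+\|\widehat b_x-b_x\|\Bigr).
\]
Finally, multiplying the terms of a Rademacher sum by constants of modulus at most one does not increase its expected norm~\cite[Theorem 4.4]{lt}. Together with symmetrization and $|Y^S|\le M^{|S|}$, this gives $\E\sup_\ell|\widehat b_{x,S}-b_{x,S}|\le2M^{|S|}\mathfrak R_n$. Taking expectations completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:criterion}}\label{proof:criterion}

Lemma~\ref{lem:iv} shows that (i) implies (ii).

\textbf{Step 1. (i) implies (iii).}
Let $r$ be the common range and $M$ the bound on the conditional second moments. Take a bounded continuous function $\phi$ of the pixels in a finite set $A$, and put $W=A^r$. For $S\in\cS_r(W)$, conditional independence bounds the second moment of $\phi(Y^{(n)}_A)(Y^{(n)})^S$ by $\|\phi\|_\infty^2M^{|S|}$. These variables are uniformly integrable, so their means converge. By~\eqref{eq:iv},
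\[
\E[H^{(n)}_\phi X^S]\longrightarrow\E[H_\phi X^S].
\]
The $H_\phi^{(n)}$ are uniformly bounded functions of $X_W$. Each weak limit point in $L^2$ is again such a function, and it equals $H_\phi$ by completeness. Hence $\E[g(X)\phi(Y^{(n)})]\to\E[g(X)\phi(Y)]$ for every bounded $g$. In particular, the finite-dimensional characteristic functions of $(X,Y^{(n)})$ converge to those of $(X,Y)$.

\textbf{Step 2. Sparse labels.}
Fix an integer $\rho\ge1$. Attach i.i.d.\ uniform variables to the sites, independently of $X$. Call a site \emph{selected} if its variable is the largest within distance $\rho$. This has probability $p=(2\rho+1)^{-D}$, and selected sites are more than $\rho$ apart. Declare each selected site \emph{ordinary} or \emph{marked} by an independent fair coin.

\textbf{Step 3. If (i) fails, so do (ii) and (iii).}
Let $f=f(X_W)$ be nonzero and orthogonal to all $X^S$ with $S\in\cS_r(W)$. After rescaling and enlarging $W$, we may assume that $|X_j|\le1$, $|f|\le1$ and $0\in W$. Use the labels of Step 2 with $\rho=r+\operatorname{diam}W+1$.

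Given $X$, draw the following independently of one another and of the labels: variables $\beta_j\in\{\pm1\}$ with mean $X_j$, a fair sign $\varepsilon$, and a variable $\eta^\pm\in\{0,1\}$ with mean $(1\pm f)/2$. Define
\[
Y_j^\pm=\begin{cases}
2\beta_j/p,&\text{if $j$ is ordinary},\\
\varepsilon\eta^\pm,&\text{if $j=0$ and $0$ is marked},\\
0,&\text{otherwise}.
\end{cases}
\]
These are bounded, centered local degradations of range $2\rho$. Their joint laws with $X$ differ, because
\[
\E[(Y_0^\pm)^2\mid X]=2/p+p(1\pm f)/4.
\]

To compare their marginals on a finite window, condition on the labels and on $\varepsilon$. If $0$ is not marked, the two fields coincide. If $0$ is marked, the set $S$ of ordinary sites in the window belongs to $\cS_r(W)$. The probability that $\eta^\pm=e$ and $\beta_j=b_j$ for all $j\in S$ is then
\[
\E\Bigl[\frac{1\pm(2e-1)f}{2}\prod_{j\in S}\frac{1+b_jX_j}{2}\Bigr].
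\]
On expanding the product, each term containing $f$ is a multiple of $\E[fX^{S'}]$ with $S'\subset S$, and so vanishes. Hence $Y^+\eqd Y^-$. This contradicts (ii). It also contradicts (iii), with $Y^{(n)}=Y^+$ and $Y=Y^-$.\qed

\subsection{Proof of Theorem~\ref{thm:gauss}}\label{proof:gauss}

\textbf{Part (i).}
By the tower property we may increase $d$, so assume that $d\ge1$ and that $f$ depends only on sites within distance $d$ of the origin. Rescale so that $|f|\le1$. Use the labels of Appendix~\ref{proof:criterion} with $\rho=2d$. Given $X$, draw independent fair signs $\varepsilon_j$ and independent variables $\eta_j^\pm\in\{0,1\}$ with means $(1\pm\tau_jf)/2$. Set
\[
Y_j^\pm=\begin{cases}
2X_j/p,&\text{if $j$ is ordinary},\\
\varepsilon_j\eta_j^\pm,&\text{if $j$ is marked},\\
0,&\text{otherwise}.
\end{cases}
\]
These degradations are stationary, centered and local. Their joint laws with $X$ differ, since $\E[(Y_0^\pm)^2\mid X]=2X_0^2/p+p(1\pm f)/4$.

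Let $\phi$ be a bounded function of the pixels in a finite window $A$. Given $X$, the labels and the signs, the expectation of $\phi(Y^\pm_A)$ has the form
\[
\sum_J(\pm1)^{|J|}\,g_J\prod_{j\in J}\tau_jf.
\]
Here $J$ ranges over sets of marked sites in $A$, and $g_J$ is a bounded function of the clean pixels at the ordinary sites that is the same for both degradations. If $j\in J$, all factors other than $\tau_jf$ depend only on pixels at distance greater than $d$ from $j$. Each term with $J\ne\emptyset$ therefore averages to zero over $X$. Thus $Y^+\eqd Y^-$.

For a nonconstant finitely dependent field, take $f=\arctan X_0-\E[\arctan X_0]$. For a Markov random field, take $f=\arctan X_0-\E[\arctan X_0\mid X_j:j\ne0]$. The Markov property makes this $f$ local, and it is nonzero unless $X_0$ is a function of the other pixels.

\textbf{Part (ii).}
Let $m$ and $c$ be the mean and the covariance of $X$. Taking Fourier transforms, the spectral density is rational exactly when there is a nonzero, finitely supported $h$ with
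\begin{equation}\label{eq:recurrence}
\sum_wh_w\,c(j-w)=0\qquad\text{for all but finitely many }j.
\end{equation}
Since $c$ is real, $h$ can be taken real.

If such an $h$ exists, the Gaussian variable $Z=\sum_wh_w(X_w-m)$ is independent of the pixels outside a finite set. Its variance is positive, because a nonzero trigonometric polynomial vanishes only on a null set. Part (i) applies with $f=\operatorname{sign}Z$.

Suppose that no such $h$ exists. Let $H$ be a square-integrable function of $X_V$, with $V$ finite, such that $\E[H]=0$ and $\E[HX_j]=0$ for all but finitely many $j$. Let $\sum_{w\in V}h_w(X_w-m)$ be the orthogonal projection of $H$ onto the span of the centered pixels in $V$. Since $\E[X_j-m\mid X_V]$ lies in this span,
\[
\E[HX_j]=\sum_{w\in V}h_w\,c(j-w)\qquad\text{for every }j.
\]
So $h$ satisfies~\eqref{eq:recurrence} and must vanish, which gives $\E[HX_j]=0$ for every $j$.

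This is the only consequence of Assumption~\ref{assum:uc} used in the proof of Lemma~\ref{lem:complete}, where $H=fPX^S$ has mean zero. Polynomials are dense in $L^2$ of a Gaussian measure, so that proof shows that $X$ is complete. Lemma~\ref{lem:iv} now gives identifiability.\qed

\subsection{Proof of Theorem~\ref{thm:blind}}\label{proof:blind}

Write $Z=k*X$ and $Z'=k'*X$.

\textbf{Step 1. Removing the noise and the aliasing.}
The block field $\bar X$ is a sampled scene with latent field $G(s\,\cdot)$. By Theorem~\ref{thm:scene}(i) and~\eqref{eq:mean}, we have $((Z_{sj})_j,Y)\eqd((Z'_{sj})_j,Y')$. For every local observable $\phi$, it follows that
\begin{equation}\label{eq:alias}
\E\Bigl[H_\phi\prod_{i=1}^mZ_{j_i}\Bigr]=\E\Bigl[H'_\phi\prod_{i=1}^mZ'_{j_i}\Bigr]
\end{equation}
whenever $j_1,\dots,j_m\in s\Z^D$.

Suppose that~\eqref{eq:alias} is known for $j_1,\dots,j_{l-1}\in\Z^D$ and $j_l,\dots,j_m\in s\Z^D$. Fix all indices except $j_l=sx$. The difference of the two sides is then a function $\Gamma(x)$ as in Lemma~\ref{lem:uc}, for the field $G(s\,\cdot)$. It vanishes on $\Z^D$, and hence on $s^{-1}\Z^D$. By induction on $l$, \eqref{eq:alias} holds for all $j_i\in\Z^D$. Since $Z$ and $Z'$ are bounded, we obtain
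\begin{equation}\label{eq:fine}
(Z,Y)\eqd(Z',Y').
\end{equation}

\textbf{Step 2. The cumulants of $X$ are summable.}
Fix $m\ge2$. Distinct points of $\Z^D+T$ are uniformly separated. We claim that the covariance matrices of $G$ on subsets of $\Z^D+T$ with at most $m|T|$ points have eigenvalues bounded away from zero. Indeed, any sequence of such subsets has a subsequence of constant size along which each difference of two points converges or tends to infinity. The limiting matrix is block diagonal, and its blocks are positive definite by (C1).

Any $m$ sites of diameter $\Delta>0$ can be split into two nonempty groups at distance at least $\Delta/(m-1)$. By the claim, the largest canonical correlation between the latent vectors of the two groups is $O(\Delta^{-q})$ for every $q$. For jointly Gaussian vectors, the correlation of arbitrary square-integrable functions is at most the largest canonical correlation~\cite{kr}. Each mixed moment of the $m$ pixels is therefore within $O(\Delta^{-q})$ of the value it would have if the groups were independent. The joint cumulant is a polynomial in these bounded moments and vanishes under independence. Thus
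\[
\kappa_m(j_1,\dots,j_{m-1})\coloneqq\operatorname{cum}(X_{j_1},\dots,X_{j_{m-1}},X_0)
\]
decays faster than every power, and it is absolutely summable.

\textbf{Step 3. Identifying the blur.}
Since $X_0$ is bounded and nonconstant, it is not Gaussian, so $\kappa_m(0)\ne0$ for some $m\ge3$. The Fourier transform $\widehat\kappa_m$ is continuous and nonzero on an open set. With $\widehat k(\omega)=\sum_wk(w)e^{-i\langle\omega,w\rangle}$, the corresponding transform for $Z$ is
\[
\widehat\kappa_m(\omega_1,\dots,\omega_{m-1})\;\widehat k(\omega_1)\cdots\widehat k(\omega_{m-1})\,\widehat k(-\omega_1-\dots-\omega_{m-1}).
\]
By~\eqref{eq:fine}, the products formed from $\widehat k$ and from $\widehat{k'}$ agree on an open set. They are trigonometric polynomials, so they agree everywhere.

Set all but the first two frequencies to zero, and recall that $\widehat k(0)=\widehat{k'}(0)=1$. Near the origin, the smooth function $U=\widehat{k'}/\widehat k$ satisfies
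\[
U(\omega)\,U(\omega')\,U(-\omega-\omega')=1.
\]
Taking $\omega'=0$ gives $|U(\omega)|^2=U(\omega)U(-\omega)=1$, and then $U(\omega+\omega')=U(\omega)U(\omega')$. Hence $U(\omega)=e^{i\langle\omega,u\rangle}$ near the origin for some $u\in\R^D$. By analyticity, $\widehat{k'}(\omega)=e^{i\langle\omega,u\rangle}\widehat k(\omega)$ on $\R^D$. So $k'=k(\cdot+u)$ as measures on $\R^D$, which forces $u\in\Z^D$.

\textbf{Step 4. Identifying the joint law.}
By Step 2 with $m=2$, the field $X$ has a spectral density $\varrho$. Since $\widehat k\ne0$ almost everywhere, the multiples of $\widehat k$ by trigonometric polynomials are dense in $L^2(\varrho)$. Each $X_j$ is therefore an $L^2$ limit of affine functions of $Z$, and $X=\Theta(k*X)$ a.s.\ for a measurable map $\Theta$. We have $Z'=k*X_{\cdot+u}$, and $X_{\cdot+u}$ has the same law as $X$. Hence $X_{\cdot+u}=\Theta(Z')$ a.s. Applying $\Theta$ in~\eqref{eq:fine} completes the proof.\qed

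\subsection{Extension to noise of unbounded range}\label{app:extension}

For power-law scenes, exact conditional independence at large distances can be replaced by rapid decay.

\begin{proposition}
Let $D\ge2$, and consider sampled scenes whose latent covariances all have the form $(1+|x/\delta|^a)^{-b}$, with $0<a\le2$ and $b,\delta>0$. Theorem~\ref{thm:main}(ii) and Corollary~\ref{cor:alone} remain true for these priors if (L2) is replaced by
\[
\E\bigl|\operatorname{Cov}\bigl(\phi(Y),\tau_j\psi(Y)\mid X\bigr)\bigr|=O(|j|^{-q})
\]
for every $q$ and all local observables $\phi,\psi$.
\end{proposition}

\begin{proof}
Identity~\eqref{eq:factor} now holds up to an error of order $|j|^{-q}$ in $L^1$. The other factors in the induction are bounded, so the two sides of~\eqref{eq:far} differ by $O(|j|^{-q})$ for every $q$. It therefore suffices to prove Lemma~\ref{lem:uc} under the weaker hypothesis that $\Gamma(j)=O(|j|^{-q})$ for every $q$.

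The present covariances are definable in the expansion of the real field by restricted analytic functions and real powers. This structure is o-minimal, and every function of one variable definable in it grows at most polynomially at infinity~\cite{miller}. As in Step 2 of Lemma~\ref{lem:uc}, the function $\lambda\mapsto\Gamma(\lambda u)$ is definable in it for large $\lambda$. It is therefore either eventually zero or eventually nonzero. In the second case $1/\Gamma(\lambda u)$ is polynomially bounded, which contradicts the decay along the integers. So $\Gamma(\lambda u)=0$ for all large $\lambda$, and the rest of the proof is unchanged.
\end{proof}

\end{document}
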